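# Benchmarking Below the Noise Floor: Optimal Error Bounds for Farthest-First Dataset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A large benchmark can be replaced by a few of its datasets if performance on the others can be predicted. Gusev and Zaytsev bound this prediction error for farthest-first selection (FAFI) under a Gaussian process prior. Their bound grows with the size of the pool and never falls below the noise variance.

We determine the worst-case error of FAFI up to absolute constants. The dependence on the pool size disappears, but the noise floor is real. We then introduce paired FAFI, which draws two datasets from each block of a balanced farthest-first partition. It does not need to know the kernel, and its bound holds for all subset sizes at once, with no noise floor and no logarithm of the pool or subset size. Matching lower bounds give the optimal error at every confidence level for deterministic, randomized and kernel-informed selection. The results extend to all orders of smoothness and give an optimal rate for pairwise ranking errors.

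## 1 Introduction

Evaluating every model on every dataset of a benchmark is expensive. Gusev and Zaytsev [1] study how to choose a small subset from dataset features alone, and find that farthest-first selection works well in practice. Their main theorem concerns $n$ datasets whose features lie in $\mathbb R^p$ and have diameter $\Delta$. For a kernel with Lipschitz constant $L$ and noise variance $\sigma^2$, it states that with probability $1-\delta$ the mean squared error (MSE) after $t$ evaluations satisfies, for all $t$,

$$
E_t\le 2\ln\frac{\pi^2n(t+1)^2}{6\delta}\left(\frac{2L\Delta}{t^{1/p}-1}+\sigma^2\right).\tag{1}
$$

This guarantee has two weaknesses. It deteriorates as the pool grows, and it does not tend to zero with $t$. We therefore ask: **what is the smallest error that dataset selection can guarantee on an arbitrary pool, and can it be reached without knowing the kernel?**

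Our answer has three parts.

- **A sharp analysis of FAFI.** The factor $\ln n$ can be dropped and $\ln t$ can be reduced to $\ln\ln t$. Every remaining term is necessary.
- **An optimal replacement.** In the setting of (1), if $\sigma^2\le L\Delta$, paired FAFI satisfies
$$
E_t\le K\Big[L\Delta\,t^{-1/p}+(L\Delta)^{\frac p{p+1}}(\sigma^2/t)^{\frac1{p+1}}\Big]\quad\text{for all }t\ge\ln^2(1/\delta)
$$
with probability $1-\delta$, where $K$ is an absolute constant. The full theorem covers all $t$ and all noise levels, and adapts to the spectrum of the kernel.
- **The exact cost of confidence.** With $u=\ln(1/\delta)$, the best multiplier of $L\Delta t^{-1/p}$ has order $u$ for deterministic selection from features. It has order $1+\min\{u^2/t,u\}$ for randomized selection, and $1+u/t$ when the kernel is known.

## 2 Related Work

Farthest-first traversal is due to Gonzalez [2]. The proof of (1) combines its covering radius with the pointwise confidence intervals of Srinivas et al. [3], and the union bound over the pool produces the logarithm. Benchmark reduction by submodular maximization is studied in [4].

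Without noise, greedy kernel methods are well understood. Jeong, Townsend and Wang [5] obtain posterior variance $O(t^{-1/p})$ for pivoted Cholesky under the same Lipschitz condition. Wenzel, Santin and Haasdonk [6] treat smoother kernels on irregular domains. Both methods use the kernel to choose points, whereas paired FAFI can be run from the features alone.

With noise, Lederer et al. [7] bound the posterior variance for Lipschitz kernels. The exponents in our rates are classical on regular domains [8], and DeVore et al. [9] track the transition to zero noise for Besov classes. For independent uniform sampling, Lemma 2 of Mourtada and Rosasco [10] implies $\mathbb E E_t\le2\sum_j\min\{\lambda_j,(1+\sigma^2)/t\}$, where the $\lambda_j$ are the kernel eigenvalues. Our Theorem 2 replaces the constant $1$ by a covering radius that tends to zero, and holds with high probability for all $t$. We measure optimality by minimax quantiles [11]. To our knowledge, these had not been determined for this selection problem.

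For a known kernel, Chkifa, Dolbeault, Krieg and Ullrich [12] construct sampling points by the barrier method of Batson, Spielman and Srivastava [13]. They obtain sharp worst-case recovery bounds from exact data, while their bound for arbitrary noise retains its maximum magnitude. Our kernel-informed selector adapts the barrier method to unweighted sampling without repetition, so that random noise averages out. We claim no novelty for its noiseless case.

Several other ingredients are borrowed. Drawing two units per stratum is standard in survey sampling [14]. Lemma 1 is a maximal form of a Laurent–Massart inequality [15]. Lemma 3 builds on Tropp's method [16], subtracts a linear term as Minsker does [17], and uses exterior algebra, which Huang [18] applied to eigenvalue sums. Hiding a perturbation on a random set is Bakhvalov's technique (see [19]).

## 3 Problem Definition

**Benchmark setting.** The pool is a set $\mathcal D\subset\mathbb R^p$ of $n$ feature vectors with diameter at most $\Delta$. Performance is $f\sim\mathrm{GP}(0,k)$ with $k(x,x)=1$. Each dataset can be evaluated once, giving $y(x)=f(x)+\varepsilon(x)$ with independent $N(0,\sigma^2)$ noise, $\sigma\ge0$. Write $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^n$. We assume that, for some $0<\alpha\le2$,

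$$
d_k(x,x'):=2\big(1-k(x,x')\big)=\|\phi(x)-\phi(x')\|^2\le L\|x-x'\|^\alpha\quad\text{on }\mathcal D.\tag{2}
$$

The bound (1) uses $\alpha=1$. An *instance* is a pool together with such a kernel. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $[k(x,x')/n]$.

**Prediction error.** Given an ordering of the pool, let $S_t$ be its first $t$ elements and $\mu_t=\mathbb E[f\mid y|_{S_t}]$. We study

$$
E_t=\frac1n\sum_{x\in\mathcal D}\big(f(x)-\mu_t(x)\big)^2 .
$$

This is $E_{t+1}$ in [1], whose proof uses the posterior variance of the noise-free $f$. If the target is $y$ instead, an expected error of $\sigma^2(1-t/n)$ is unavoidable. Our upper bounds then apply after adding $(n^{-1}\sum_x\varepsilon(x)^2)^{1/2}$ to $\sqrt{E_t}$.

**Rates.** Throughout, $0<\delta\le1/20$ and

$$
u=\ln\frac1\delta,\quad \ell_t=\ln\ln(16t),\quad A=L\Delta^\alpha,\quad a_t=At^{-\alpha/p},\quad
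\rho_t=a_t+A^{\frac p{p+\alpha}}\Big(\frac{\sigma^2}t\Big)^{\frac\alpha{p+\alpha}} .
$$

Note that $\rho_t\le2a_t+\sigma^2$ and $\rho_t\to0$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which do not depend on $p$.

**Selection problem statement.** We distinguish three types of selector, all of which may know $L,\alpha,\Delta,\sigma,\delta,t$.

- A *geometric* selector is a deterministic function of the features.
- A *blind* selector may also randomize and react to observed scores, but is not given $k$.
- An *informed* selector is given $k$ as well.

For each type, $\mathcal Q_t$ is the infimum of all $z$ for which some selector and predictor achieve MSE at most $z$ from $t$ evaluations, with probability at least $1-\delta$, on every instance with $n\ge t$. The predictor may always use $k$.

## 4 Dataset selection strategies

**Farthest-first selection.** Fix a symmetric dissimilarity $d$ with $d_k\le d\le L\|x-x'\|^\alpha$. FAFI starts anywhere and repeatedly adds an unselected point that is farthest from those already chosen. Let $F_t$ be its first $t$ points and $r_t=\max_x\min_{x'\in F_t}d(x,x')$. The choice $d=d_k$ gives the kernel version in [1]. The choice $d=L\|x-x'\|^\alpha$ gives Euclidean FAFI, whose output does not depend on $L$, $\alpha$ or $k$.

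**Paired farthest-first selection.** FAFI may spend a single evaluation on a cluster that holds half of the pool. The following procedure cuts heavy cells into blocks and samples every block twice.

> **Algorithm 1: Paired FAFI**
>
> Start a list with the point of $F_1$. For each $N=1,2,4,\dots$ with $N\le n$:
>
> 1. Assign each dataset to a $d$-nearest point of $F_N$, forming $N$ cells.
> 2. Cut each cell into as few blocks of size at most $b=\lceil n/N\rceil$ as possible.
> 3. In each block $B$, draw $c_B$ and $z_B$ independently and uniformly.
> 4. Append the drawn points that are not yet listed.
>
> Finally, append all remaining datasets.

Balanced blocks let the noise average out. Each pair also measures a local difference $f(z_B)-f(c_B)$, whose variance is at most $4r_N$. The cost of an unlucky draw therefore scales with the covering radius.

### 4.1 Why pairing helps: sharp guarantees

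We first settle the behavior of the original algorithm.

**Theorem 1 (Sharp MSE decay for FAFI).**

(a) With probability at least $1-\delta$, for all $t\le n$,
$$E_t\lesssim(a_t+\sigma^2)u+a_t\ell_t .$$

(b) Let $\sigma^2\le A\le1$. For each $t$ there is an instance on which Euclidean FAFI has $E_t\gtrsim(a_t+\sigma^2)u$ with probability greater than $\delta$.

(c) Let $\alpha<2$ and $A\le1$. There is $c=c(\alpha,p)>0$ with the following property. For every integer $J\ge1$ and every deterministic rule that orders pools by their features, some instance has $\max_{t\le2^{pJ}}E_t/a_t\ge c\ln J$ with probability at least $1/4$.

By (b) and (c), neither the noise floor nor the iterated logarithm can be removed without changing the algorithm. Our main result shows that Algorithm 1 removes both.

**Theorem 2 (MSE decay for paired FAFI).** Put $\bar r_t=r_{\lceil t/16\rceil}$ and $u_t=u+\ell_t$. With probability at least $1-\delta$, for all $t\le n$,

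$$
E_t\lesssim\sum_j\min\Big\{\lambda_j,\frac{\bar r_t+\sigma^2}t\Big\}+\frac{u_t}t\Big(\sigma^2+\bar r_t\min\{u_t,t\}\Big).\tag{3}
$$

If $\sigma^2\le A$, then on the same event, for all $t\le n$,

$$
E_t\lesssim\rho_t+\frac ut\Big(\sigma^2+a_t\min\{u,t\}\Big).\tag{4}
$$

The quadratic dependence on $u$ in (4) is necessary, even for selectors that learn from the scores.

**Theorem 3 (Optimal error).** Let $\sigma^2\le A\le1$. For every $t\ge1$,

$$
\mathcal Q_t\asymp\rho_t+\frac ut\big(\sigma^2+w\,a_t\big),\qquad
w=\begin{cases}t&\text{for geometric selectors,}\\ \min\{u,t\}&\text{for blind selectors,}\\ 1&\text{for informed selectors.}\end{cases}
$$

In the last two cases, one ordering attains the bound for all $t$ simultaneously. In contrast, a uniformly random subset has $E_t\gtrsim Au\min\{u,t\}/t$ with probability greater than $\delta$ on some instance.

To go beyond $\alpha=2$, let $\alpha>0$ and let $q\ge0$ be an integer. Say that $k$ has *order* $(\alpha,q)$ if every $B\subseteq\mathcal D$ admits a polynomial map $P$ of degree at most $q$ with
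$$\|\phi(x)-P(x)\|^2\le L\operatorname{diam}(B)^\alpha\quad\text{for all }x\in B.$$
A Matérn kernel of smoothness $\nu$ has order $(2\nu,\lfloor\nu\rfloor)$, with $L$ independent of the pool.

**Theorem 4 (One ordering for every smoothness).** There is a randomized ordering, computed from the features alone, with the following property. For each kernel of any order $(\alpha,q)$ and each $\sigma^2\le A$, with probability at least $1-\delta$, (4) holds for all $t_0\le t\le n$. If $A\le1$, this bound is optimal among blind selectors. Here $t_0$ and the constants depend only on $p,\alpha,q$.

Finally, consider two models with independent performance functions and noise. As in [1], let $\mathrm{Err}_t$ be the fraction of datasets on which the posterior means order the two models incorrectly. Ties are broken by a fair coin.

**Theorem 5 (Ranking error without a gap).** If $\sigma^2\le A$, paired FAFI has $\mathbb E\,\mathrm{Err}_t\lesssim\sqrt{\rho_t}$. If also $A\le1$, then for each $t$ every selector that ignores the scores has $\mathbb E\,\mathrm{Err}_t\gtrsim\sqrt{\rho_t}$ on some instance, and Euclidean FAFI has $\mathbb E\,\mathrm{Err}_t\gtrsim\sigma$ on some instance.

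**Summary of the guarantees.** Coverage alone leaves a noise floor, and random sampling alone is unreliable at high confidence. Their combination in Algorithm 1 is optimal among all methods that do not know the kernel. Bound (3) involves no dimension and improves automatically when the eigenvalues decay quickly. For example, the cosine kernel has rank at most $p$, so the cosine version of Algorithm 1 gives $E_t\lesssim(\bar r_t+\sigma^2)(p+u_t^2)/t$.

## 5 Conclusions and discussion

We replaced the guarantee (1) by matching upper and lower bounds, both for FAFI and for the best possible selector. The optimal blind selector needs only a farthest-first partition and uniform draws.

The results have limits. We did not optimize constants or run experiments, so we claim no numerical gain for the subsets of at most 20 datasets used in [1]. The lower bounds are worst-case statements for $\sigma^2\le A\le1$. Like the ranking theorem of [1], Theorem 5 concerns comparisons on individual datasets, and it does not bound the error of average ranks.

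## Appendix A. Proofs for Section 4.1

### A.1 Notation and preliminary remarks

Write $f=\phi^\top\xi$ with $\xi\sim N(0,I)$, and set
$$
T=\frac1n\sum_{x\in\mathcal D}\phi(x)\phi(x)^\top,\qquad H_S=\sum_{x\in S}\phi(x)\phi(x)^\top,\qquad \tau_m=\sum_{j>m}\lambda_j .
$$
The eigenvalues of $T$ are the $\lambda_j$. Given the scores on $S$, the covariance of $\xi$ is $C_S=\sigma^2(\sigma^2I+H_S)^{-1}$, or the projector onto $\ker H_S$ if $\sigma=0$. Put
$$\Sigma_S=C_S^{1/2}TC_S^{1/2},\qquad V_S=\operatorname{tr}\Sigma_S,\qquad\Lambda_S=\|\Sigma_S\|.$$
The MSE then has the law of $\sum_j\lambda_j(\Sigma_S)\zeta_j^2$, with independent standard normals $\zeta_j$.

For FAFI we have

$$
r_t\le9a_t,\qquad\tau_t\le r_t,\qquad V_{F_t}\le r_t+\sigma^2.\tag{5}
$$

For the first inequality, $r_n=0$, so let $t<n$. The points of $F_{t+1}$ have pairwise dissimilarity at least $r_t$. If $h$ is their least Euclidean distance, the open balls of radius $h/2$ around them are disjoint and lie in a ball of radius $3\Delta/2$. Hence $h\le3\Delta t^{-1/p}$ and $r_t\le Lh^\alpha\le9a_t$. The second inequality holds because each $\phi(x)$ is within $\sqrt{r_t}$ of the span of $\phi(F_t)$. The third follows by predicting $f(x)$ with the nearest observed score.

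For $\sigma>0$ let $m_*=(At/\sigma^2)^{p/(p+\alpha)}$. The second term of $\rho_t$ equals $\sigma^2m_*/t=Am_*^{-\alpha/p}$. If $\sigma^2\le A$, then $m_*\ge t^{p/(p+\alpha)}\ge t^{1/3}$. With $m_t=\min\{t,\lceil m_*\rceil\}$, or $m_t=t$ if $\sigma=0$, it follows that

$$
a_{m_t}+\sigma^2m_t/t\le3\rho_t,\qquad \sigma^2\ell_t/t\lesssim\rho_t.\tag{6}
$$

A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so

$$
\mathbb P(X>2\mathbb EX+v)\le e^{-v}.\tag{7}
$$

For a symmetric matrix $Z$, let $Z_+$ be its positive part. The function $\operatorname{tr}Z_+=\max_{0\preceq\Pi\preceq I}\operatorname{tr}\Pi Z$ is monotone and subadditive.

### A.2 Preliminary lemmas

Lemma 1 reduces the error to $V_S$ and $\Lambda_S$. Lemma 2 bounds both through a matrix inequality, and Lemma 3 controls the remainder in that inequality for random pairs.

**Lemma 1 (Maximal inequality).** Fix an ordering, an index $s$ and $v>0$. With probability at least $1-e^{-v}$,
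$$\max_{t\ge s}E_t\le2V_{S_s}+3v\Lambda_{S_s}.$$

*Proof.* The terms of $f-\mu_t=(f-\mu_n)+\sum_{i=t}^{n-1}(\mu_{i+1}-\mu_i)$ are centered, jointly Gaussian and uncorrelated, hence independent. So $f-\mu_t$ is a martingale as $t$ decreases, and $e^{\theta E_t}$ is a submartingale for $\theta>0$.

The case $\Lambda_{S_s}=0$ is trivial. Otherwise take $\theta=1/(3\Lambda_{S_s})$. Since $-\ln(1-z)\le2z$ on $[0,2/3]$,
$$\ln\mathbb Ee^{\theta E_s}=-\tfrac12\sum_j\ln\big(1-2\theta\lambda_j(\Sigma_{S_s})\big)\le2\theta V_{S_s}.$$
Doob's inequality gives the claim. ∎

**Lemma 2 (Posterior spectrum).** Suppose $T\preceq\theta(H_S+G)$ with $\theta>0$ and $G\succeq0$. Then $\lambda_j(\Sigma_S)\le\min\{\lambda_j,\theta(\sigma^2+\lambda_j(G))\}$. In particular, for all integers $m\ge0$ and all $v\ge0$,

$$
V_S+v\Lambda_S\le\tau_m+\theta\big[(m+v)\sigma^2+\operatorname{tr}G+v\|G\|\big].\tag{8}
$$

The same bounds hold for every superset of $S$.

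*Proof.* Since $C_S\preceq I$, conjugation by $C_S^{1/2}$ does not increase the ordered eigenvalues of $T$ or $G$. Also $C_S^{1/2}H_SC_S^{1/2}\preceq\sigma^2I$. This gives both eigenvalue bounds. For (8), use the second bound for $j\le m$ and for $\Lambda_S$, and the first for $j>m$. Enlarging $S$ preserves the hypothesis. ∎

**Lemma 3 (Deficit of a random Gram matrix).** Let $\psi_i\in\mathbb R^n$ be independent random vectors with $\|\psi_i\|\le1$. Put $Y=\sum_i\psi_i\psi_i^\top$, $M=\mathbb EY$ and $W=M/8-Y$. Let $Q$ be a fixed orthogonal projector of rank $n-m$, and let $D=m+\operatorname{tr}QM$. For $v\ge1$, with probability at least $1-3e^{-v}$,
$$\operatorname{tr}W_+\le3D+2v,\qquad\|W_+\|\le v+\ln(2D+8).$$
On this event, $\operatorname{tr}W_++v\|W_+\|\lesssim D+v^2$.

*Proof.* Corollary 3.3 of [16] states that $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ for fixed symmetric $H$ and random symmetric $X$. If $0\preceq X_i\preceq I$, then $e^{-X_i}\preceq I-X_i/2$, so $\log\mathbb Ee^{-X_i}\preceq-\mathbb EX_i/2$. For independent $X_i$, applying the corollary once for each $i$ gives

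$$
\mathbb E\operatorname{tr}\exp\sum_i\big(\tfrac12\mathbb EX_i-X_i\big)\le\operatorname{tr}I.\tag{9}
$$

*The norm.* Let $Z=M/2-Y\succeq W$ have eigenvalues $\eta_1\ge\eta_2\ge\cdots$ and orthonormal eigenvectors $g_j$. Consider
$$
\Gamma=\operatorname{tr}e^Z-\operatorname{tr}Q(I+Z)=\sum_j\big[e^{\eta_j}-(g_j^\top Qg_j)(1+\eta_j)\big].
$$
Every summand is nonnegative, and $\Gamma\ge e^{\eta_1}/2$ if $\eta_1\ge2$. By (9) and $\mathbb EZ=-M/2$, we have $\mathbb E\Gamma\le m+\frac12\operatorname{tr}QM\le D$. Markov's inequality gives $\Gamma\le De^v$ with probability at least $1-e^{-v}$, which proves the norm bound.

*The trace.* Let $P=I-Q$. From $M\preceq2PMP+2QMQ$ and $PYP\preceq2Y+2QYQ$ we get
$$W\preceq\tfrac12PZP+\tfrac14QMQ+QYQ.$$
By (7), $\operatorname{tr}QY\le2\operatorname{tr}QM+v$ with probability at least $1-e^{-v}$.

Identify the range of $P$ with $\mathbb R^m$. A symmetric matrix $X$ on $\mathbb R^m$ acts on the $2^m$-dimensional exterior algebra by
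$$\hat X(g_1\wedge\dots\wedge g_l)=\sum_{i=1}^l g_1\wedge\dots\wedge Xg_i\wedge\dots\wedge g_l ,$$
and by zero on scalars. The map $X\mapsto\hat X$ is linear. Wedge products of orthonormal eigenvectors of $X$ form an orthonormal eigenbasis of $\hat X$. So the eigenvalues of $\hat X$ are the subset sums of those of $X$.

It follows that $\lambda_{\max}(\hat X)=\operatorname{tr}X_+$. It also follows that $0\preceq\hat X_i\preceq I$ for $X_i=P\psi_i\psi_i^\top P$, because $X_i$ has rank at most one. Applying (9) to the $\hat X_i$ gives $\mathbb E\exp\operatorname{tr}(PZP)_+\le2^m$. Hence $\operatorname{tr}(PZP)_+\le m+v$ with probability at least $1-e^{-v}$. Altogether,
$$\operatorname{tr}W_+\le\tfrac12(m+v)+\tfrac94\operatorname{tr}QM+v\le3D+2v.$$
The last assertion follows from $v\ln x\le v^2+x$ for $x\ge1$. ∎

### A.3 Proof of Theorem 1(a)

Let $s_*$ be the first index with $a_{s_*}\le\sigma^2$, or $\infty$ if there is none. Apply Lemma 1 at $s_*$ with failure probability $\delta/2$. Apply it also at each $s=2^j\le n$, $j\ge0$, with failure probability $\delta/(2(j+1)(j+2))$. These probabilities sum to at most $\delta$. By (5), $\Lambda_{F_s}\le V_{F_s}\le9a_s+\sigma^2$.

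For $t\ge s_*$ this gives $E_t\lesssim\sigma^2u$. For $t<s_*$, choose $j$ with $2^j\le t<2^{j+1}$. Then $9a_{2^j}+\sigma^2\le37a_t$, so $E_t\lesssim a_t(u+\ell_t)$. ∎

### A.4 Proof of Theorem 2

*One round.* Fix $N$ and $v\ge1$, and let $S$ be the set drawn in round $N$. There are at most $N+n/b\le2N$ blocks, and $n/N\le b\le2n/N$. For $x\in B$ let $e(x)=\phi(x)-\phi(c_B)$. Since $x$ and $c_B$ share a cell, $\|e(x)\|^2\le R:=4r_N$.

Condition on the points $c_B$, and define
$$\psi_B=\sqrt{\frac{|B|}{bR}}\;e(z_B),$$
with $\psi_B=0$ if $R=0$. These vectors are independent and have norm at most one. In the notation of Lemma 3, $RM=b^{-1}\sum_xe(x)e(x)^\top$ and $\operatorname{tr}M\le N$.

Summing $\phi(x)\phi(x)^\top\preceq2\phi(c_B)\phi(c_B)^\top+2e(x)e(x)^\top$ over the pool gives

$$
T\preceq\frac4N(H_S+RM).\tag{10}
$$

The blocks are disjoint, and $e(z_B)=0$ when $z_B=c_B$. Hence $RY\preceq2H_S$. Since $M\preceq8Y+8W_+$, we obtain

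$$
T\preceq\frac{68}N(H_S+RW_+).\tag{11}
$$

Fix $0\le m\le n$, and let $Q$ project onto the orthogonal complement of $m$ leading eigenvectors of $T$. For $R>0$,
$$\operatorname{tr}QM=\sum_B\frac1{bR}\sum_{x\in B}\|Q\phi(x)-Q\phi(c_B)\|^2 .$$
As functions of the $c_B$, the outer summands are independent and lie in $[0,1]$. Since $c_B$ is uniform,
$$\mathbb E\sum_{x\in B}\|Q\phi(x)-Q\phi(c_B)\|^2\le2\sum_{x\in B}\|Q\phi(x)\|^2 .$$
So $\mathbb E\operatorname{tr}QM\le2N\tau_m/R$. By (7), with probability at least $1-e^{-v}$,
$$RD\le Rm+4N\tau_m+Rv.$$
This is trivial if $R=0$.

If $v\le N$, apply Lemma 3. If $v>N$, use $\|W_+\|\le\operatorname{tr}W_+\le\operatorname{tr}M\le N$. In both cases $\operatorname{tr}W_++v\|W_+\|\lesssim D+v\min\{v,N\}$. By (8) and (11), with probability at least $1-4e^{-v}$, every $S'\supseteq S$ satisfies

$$
V_{S'}+v\Lambda_{S'}\lesssim\tau_m+\frac{m(r_N+\sigma^2)}N+\frac vN\big(\sigma^2+r_N\min\{v,N\}\big).\tag{12}
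$$

Choose $m$ in advance to minimize the first two terms. Their minimum is $\sum_j\min\{\lambda_j,(r_N+\sigma^2)/N\}$.

*All subset sizes.* After round $N$ the list has at most $1+4(2N-1)\le8N$ entries. For each $N=2^j\le n/8$, take $v=u+\ln(10(j+1)(j+2))$. Apply (12) and then, conditionally on the ordering, Lemma 1 at $s=8N$. The failure probabilities $5e^{-v}$ sum to at most $\delta/2$. For $8N\le t<16N$ we have $r_N\le\bar r_t$ and $v\lesssim u_t$. This proves (3) for $t\ge8$.

For $t<8$, (5) gives $\lambda_j(\Sigma_{F_1})\le\min\{\lambda_j,r_1+\sigma^2\}$. Lemma 1 at $s=1$, with failure probability $\delta/2$, completes the proof of (3).

*The rate.* By (5), $\bar r_t\lesssim a_t$. By (5) and (6), the sum in (3) is at most $\tau_{m_t}+m_t(\bar r_t+\sigma^2)/t\lesssim\rho_t$. Finally,
$$u_t\min\{u_t,t\}\lesssim u\min\{u,t\}+\ell_t^2,\qquad\ell_t^2\lesssim t,\qquad\sigma^2\ell_t/t\lesssim\rho_t.$$
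This proves (4). ∎

### A.5 Upper bounds in Theorem 3

*Blind selectors.* Use Theorem 2 with Euclidean FAFI.

*Geometric selectors.* Replace the draws in Algorithm 1 by fixed choices. Inequality (10) and $\operatorname{tr}M\le N$ hold for any choice of the $c_B$. For $t\ge8$, applying (8) with $G=RM$ and $m=m_t$ gives

$$
V_{S_t}+v\Lambda_{S_t}\lesssim\rho_t+v(\sigma^2/t+a_t)\qquad(v\ge0).\tag{13}
$$

For $t<8$, this follows from (5) and $\sigma^2\le A$. Now apply Lemma 1 with $v=u$.

*Informed selectors.* We replace round $N$ by a barrier construction with at most $2N$ points. Put $R=r_N+\sigma^2$. If $R=0$, the set $F_N$ already has zero error. Otherwise start from $S=F_N$, and write $T_S=T-H_S/n$ for the contribution of the unselected points. After $i$ additions we maintain
$$
Z=H_S+RI-\tfrac i5T_S\succ0,\qquad\Phi=\operatorname{tr}(T_SZ^{-1})\le2 .
$$
At $i=0$, the quantity $R\operatorname{tr}(TZ^{-1})$ is $V_{F_N}$ computed with noise variance $R$. By (5) it is at most $2R$, so the invariant holds.

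For the inductive step, let $\eta_j$ be the eigenvalues of $Z^{-1/2}T_SZ^{-1/2}$, and let $Z'=Z-T_S/5\succ0$. The eigenvalues of $T_SZ'^{-1}$ are $\eta_j'=\eta_j/(1-\eta_j/5)$. Their sum $\Phi'$ satisfies
$$\Phi'\le\tfrac{10}3,\qquad\Phi'-\Phi=\tfrac15\sum_j\eta_j\eta_j'\le\tfrac15\sum_j\eta_j'^2.$$
By the Sherman–Morrison formula, adding $\phi(x)\phi(x)^\top$ to $Z'$ lowers $\Phi'$ by
$$\frac{\phi(x)^\top Z'^{-1}T_SZ'^{-1}\phi(x)}{1+\phi(x)^\top Z'^{-1}\phi(x)} .$$
Over $x\notin S$, the numerators sum to $n\sum_j\eta_j'^2$ and the denominators sum to at most $n(1+\Phi')\le5n$. So some $x\notin S$ brings the potential back to at most $\Phi$. Moving $x$ into $S$ also decreases $T_S$, which can only increase $Z$ and lower the potential. The invariant is preserved.

After $N$ additions, or once the pool is exhausted, $T_S\preceq\frac5N(H_S+RI)$. Hence $T\preceq\frac6N(H_S+RI)$, and Lemma 2 gives $\lambda_j(\Sigma_S)\le\min\{\lambda_j,12R/N\}$. So (12) holds surely with $1$ in place of $\min\{v,N\}$. The last two steps of A.4 then give the bound with $w=1$, for all $t$ at once. ∎

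### A.6 Lower bounds in Theorems 3 and 1(b)

Condition on a selector's internal randomness and observed scores. Then $f$ is Gaussian, with the posterior covariance of the realized set $S$. This holds for adaptive selectors too, since each choice is a function of earlier observations.

Anderson's inequality [20] says that translating a centered Gaussian cannot increase the probability of a symmetric convex set. So the MSE of any predictor conditionally dominates $X=\sum_j\lambda_j(\Sigma_S)\zeta_j^2$ in distribution. We have

$$
\mathbb P(X\ge V_S/2)\ge\tfrac1{12}>\delta,\qquad\mathbb P(X\ge u\Lambda_S/4)\ge e^{-u/4}/\sqrt2>\sqrt\delta .\tag{14}
$$

The first bound is the Paley–Zygmund inequality with $\mathbb EX^2\le3V_S^2$. The second uses $\mathbb P(|\zeta|\ge a)\ge e^{-a^2}/\sqrt2$, which follows by inserting $(a+z)^2/2\le a^2+z^2$ in the Gaussian tail integral.

*Instances.* By a volume comparison, an open ball of diameter $\Delta$ contains $m$ points at mutual distance at least $\Delta m^{-1/p}/2$. Replace them by tiny clusters, at least $\Delta m^{-1/p}/3$ apart. Let $s=s_m=3^{-\alpha}a_m/2$, and let the $\xi_i$ be independent standard normals. We use two priors.

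- **(I)** $f=\sqrt{1-s}\,\xi_0+\sqrt s\,\xi_i$ on cluster $i$.
- **(II)** $f=\sqrt{1-s}\,\xi_0+\sqrt s\,\xi_1$ on a union $U$ of clusters, and $f=\xi_0$ elsewhere.

Both have unit variance. In both, $d_k=0$ within clusters and $d_k\le2s$ between them, so (2) holds. It suffices to treat each term of the bound separately.

*The term $\rho_t$.* Use (I) with $m$ clusters of $t$ points each. Even if $\xi_0$ is revealed, a cluster sampled $t_i$ times has posterior variance $(1/s+t_i/\sigma^2)^{-1}$, read as $s$ when $t_i=0$. At least half of the clusters have $t_i\le2t/m$.

For $m=4t$, these clusters are unsampled and have variance at least $s_{4t}\gtrsim a_t$. For $\sigma>0$ and $m=\lfloor m_*\rfloor$, they have variance at least $\frac12\min\{s_m,m\sigma^2/(2t)\}\gtrsim\sigma^2m_*/t$. So in one of these two instances, for every $S$ of size $t$, the posterior variance is $\gtrsim\rho_t$ on half of the pool. Apply the first bound in (14).

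*The term $\sigma^2u/t$.* For $k\equiv1$ we have $\Lambda_S=\sigma^2/(\sigma^2+t)\ge\sigma^2/(2t)$. Here and below, apply the second bound in (14).

*Informed selectors.* In (I) with $m=4t$, an unsampled cluster gives $\Lambda_S\ge s_{4t}/(4t)$.

*Geometric selectors.* Take $5t$ single-point clusters, and use (II) with $U=\mathcal D\setminus S_t$. Then $\xi_1$ is independent of the scores, so $\Lambda_S\ge4s_{5t}/5$.

*Blind selectors.* On the same pool, run the selector with $f\equiv\xi_0$. Let $h=\min\{\lfloor u\rfloor,t\}$. An independent uniform $h$-subset $U$ avoids its output with probability
$$\prod_{i=0}^{h-1}\Big(1-\frac t{5t-i}\Big)\ge(3/4)^h\ge\sqrt\delta .$$
Fix a set $U$ that is avoided with at least this probability, and use (II). Couple the two runs through the same $\xi_0$, noise and internal randomness. They agree until $U$ is sampled, so $U$ is avoided with the same probability under (II).

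On that event $\Lambda_S\ge s_{5t}h/(5t)$. By (14), the error is $\gtrsim a_tu\min\{u,t\}/t$ with probability greater than $\delta$.

*Uniform sampling.* Take $5t$ points, of which $h$ form a set $U$ at distance at least $\Delta/3$ from the others. Then (II) satisfies (2) with $s=s_1\asymp A$. A uniform $t$-subset avoids $U$ with probability at least $(3/4)^h$, and the previous argument applies.

*FAFI.* The term $a_tu$ follows from the geometric case. For the term $\sigma^2u$, take a cluster $U$ of $t$ points, and $t-1$ further points at distance at least $\Delta/3$ from it. Make the diameter of $U$ smaller than all other pairwise distances. Euclidean FAFI then samples $U$ only once in its first $t$ steps.

Under (II) with $s=s_1$, the posterior variance on $U$ is at least $s_1\sigma^2/(s_1+\sigma^2)\gtrsim\sigma^2$. Since $f$ is constant on $U$ and $|U|\ge n/2$, we get $\Lambda_S\gtrsim\sigma^2$. ∎

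### A.7 Proof of Theorem 1(c)

Rescale so that $\Delta=1$ and $L=A$. Let the pool consist of the centers of the $2^{p(J+2)}$ congruent subcubes of a cube of diameter one. For $1\le j\le J$, put $t_j=2^{pj}$ and $h_j=2^{-j-2}/\sqrt p$. An open ball of radius $h_j$ meets at most $3^p$ of the $4^pt_j$ dyadic cubes of side $h_j$. So at least a quarter of the pool is at distance at least $h_j$ from $S_{t_j}$.

Define $\beta=(\beta_1,\dots,\beta_J)$ by
$$\beta_j(x)=\gamma h_j^{\alpha/2-1}\min\{h_j,\operatorname{dist}(x,S_{t_j})\}.$$
Summing two geometric series gives
$$\|\beta(x)-\beta(x')\|^2\le\gamma^2\sum_jh_j^{\alpha-2}\min\{h_j,\|x-x'\|\}^2\le C_\alpha\gamma^2\|x-x'\|^\alpha .$$
Take $\gamma^2=A/(2C_\alpha)$. Since $\beta$ vanishes on $S_1$, we have $\|\beta\|^2\le1/2$. Let $\beta_0=\sqrt{1-\|\beta\|^2}$ and $f=\sum_{j=0}^J\xi_j\beta_j$. The map $z\mapsto\sqrt{1-z^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$, so (2) holds.

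Let $\langle\cdot,\cdot\rangle_{\mathcal D}$ be the inner product averaged over the pool. Then $\|\beta_j\|_{\mathcal D}^2\ge\gamma^2h_j^\alpha/4=2c\,a_{t_j}$ for some $c=c(\alpha,p)>0$. Let $\mathcal F_j$ be generated by the noise and $\xi_0,\dots,\xi_j$. Since $\beta_i$ vanishes on $S_{t_j}$ for $i\ge j$, the mean $\mu_{t_j}$ is $\mathcal F_{j-1}$-measurable. Hence, given $\mathcal F_{j-1}$,
$$X_j=\Big\langle\sum_{i\le j}\xi_i\beta_i-\mu_{t_j},\ \beta_j\Big\rangle_{\mathcal D}\Big/\|\beta_j\|_{\mathcal D}^2$$
is normal with variance one. The event $X_j^2\ge\frac12\ln J$ therefore has conditional probability at least $(2J)^{-1/2}$. It occurs for some $j$ with probability at least $1-e^{-\sqrt{J/2}}>1/2$.

The event that $j$ is the first such index lies in $\mathcal F_j$. The remaining term $\langle\sum_{i>j}\xi_i\beta_i,\beta_j\rangle_{\mathcal D}$ is symmetric and independent of $\mathcal F_j$. So its product with $X_j$ is nonnegative with conditional probability at least $1/2$. In that case, Cauchy–Schwarz gives $E_{t_j}\ge X_j^2\|\beta_j\|_{\mathcal D}^2\ge c\,a_{t_j}\ln J$. ∎

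### A.8 Proof of Theorem 4

Constants here may depend on $p,\alpha,q$, and with this convention (6) holds for every $\alpha>0$. Fix $q$ and put $J=\binom{p+q}q$. Use Euclidean blocks, which have diameter at most $6\Delta N^{-1/p}$ by the proof of (5).

In each block, replace $c_B$ by *Fekete points*. That is, take a basis of the polynomials of degree at most $q$ restricted to $B$, and choose equally many points $c_i\in B$ that maximize the absolute determinant of its evaluation matrix. There are at most $J$ such points. By Cramer's rule, their Lagrange polynomials satisfy $|l_i|\le1$ on $B$. Draw $z_B$ as before.

Put $e(x)=\phi(x)-\sum_il_i(x)\phi(c_i)$. Interpolation reproduces polynomials, so
$$\|e(x)\|^2\le R:=(J+1)^26^\alpha a_N.$$
There are at most $2JN$ Fekete points in total. The construction makes sense for every integer $N\le n$, so $\tau_{2JN}\lesssim a_N$ for all such $N$.

Define $\psi_B$, $Y$, $M$ and $W$ as in A.4. Since $\sum_il_i^2\le J$ and $e(c_i)=0$, Cauchy–Schwarz gives $T\preceq\frac4N(JH_S+RM)$ and $RY\preceq2JH_S$. Thus (11) holds with $68J$ in place of $68$. Apply Lemma 3 with $Q=I$, so that $D\le N$. As before, with probability at least $1-3e^{-v}$, for every $m$ and every $S'\supseteq S$,
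$$V_{S'}+v\Lambda_{S'}\lesssim\tau_m+\frac{m\sigma^2}N+a_N+\frac vN\big(\sigma^2+a_N\min\{v,N\}\big).$$
For $N\asymp t$ and $m=2Jm_t$, the first three terms are $\lesssim\rho_t$.

This defines one list for each $q$, in which the rounds up to $N$ occupy at most $4(J+1)N$ places. Merge the lists by giving position $2^q(2i-1)$ to the first unused entry of list $q$. With $t_0=2^{q+3}(J+1)$, the first $t_0N$ positions contain round $N$ of list $q$. The last two steps of A.4, with $t_0N$ in place of $8N$, give (4) for $t\ge t_0$.

For optimality, note that (2) implies order $(\alpha,q)$ by taking $P$ constant. The instances of A.6 satisfy (2) for every $\alpha>0$, so the blind lower bound carries over. ∎

*Matérn kernels.* Use the features $\omega\mapsto e^{i\omega\cdot x}$ in $L^2$ of the spectral density, which is $O(\|\omega\|^{-2\nu-p})$. Let $h=\operatorname{diam}B>0$ and $q=\lfloor\nu\rfloor$. For $\|\omega\|\le1/h$, approximate the feature by its degree-$q$ Taylor polynomial at a point of $B$. For other $\omega$, approximate it by zero. The squared error is
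$$\lesssim\int\min\{1,(h\|\omega\|)^{2q+2}\}\|\omega\|^{-2\nu-p}\,d\omega\lesssim h^{2\nu}.$$
Projecting the polynomial onto the real span of the pool's features shows that the kernel has order $(2\nu,\lfloor\nu\rfloor)$.

### A.9 Proof of Theorem 5

Condition on $S_t$, and let $\sigma_t^2(x)$ be the posterior variance at $x$. The true and estimated gaps at $x$ are centered and jointly Gaussian, with correlation $\sqrt{1-\sigma_t^2(x)}$. By rotational invariance, their signs differ with probability $\pi^{-1}\arcsin\sigma_t(x)$. The tie rule covers the case $\sigma_t(x)=1$.

Since $z\le\arcsin z\le\pi z/2$ on $[0,1]$,
$$\frac1{\pi n}\sum_x\sigma_t(x)\le\mathbb E[\mathrm{Err}_t\mid S_t]\le\frac12\sqrt{V_{S_t}} .$$
For paired FAFI, (13) gives $V_{S_t}\lesssim\rho_t$ for every outcome of the draws. The lower bounds follow from the instances in A.6. There, on half of the pool, $\sigma_t^2(x)\gtrsim\rho_t$ for an arbitrary selector, and $\sigma_t^2(x)\gtrsim\sigma^2$ for Euclidean FAFI. ∎
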